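# From Rare Symbols to Fair Coins: Calibration Laws for Two, Three and More States

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that at every cut, a Boolean function of $N$ independent observations can be predicted with error $\varepsilon$ from a $K$-label summary of the past and the actual future. A recent calibration law shows that the best $K$-state machine then has worst-case error $\Theta(\min\{N\varepsilon,1\})$. Its hard tasks use rare symbols, and on binary inputs its lower bound loses a factor $\log K$.

We determine the worst case for fair bits, up to absolute constants, for machines with $L\ge K\ge2$ states, $0<\varepsilon\le1/4$ and $N\ge24\log(L/\varepsilon)$. It is $\min\{1,N\varepsilon/(\lambda_K+\log(L/K))\}$, where $\lambda_2=\log N$, $\lambda_3=\min\{\log\log N,\,N/\log(1/\varepsilon)\}$, and $\lambda_K=1$ for $K\ge4$. Thus fair bits improve the law for two and three states and for no larger budget. For bits of arbitrary bias we remove the $\log K$ loss: the same-budget law is $\Theta(\min\{N_*\varepsilon,1\})$ whenever $N_*=N-\log K-\log\log K\ge13$.

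## 1 Introduction

An offline summary may be recomputed from the whole history at each time. An online machine has only its last state and the new observation. Anonymous (2026) measured the cost of this difference for independent observations: if every cut has a $K$-label summary with error $\varepsilon$, the best $K$-state machine has error $O(N\varepsilon)$, and some tasks force order $\min\{N\varepsilon,1\}$.

Those tasks leave three questions open. They contain symbols whose probability vanishes with $\varepsilon$, so they do not settle the case of uniform inputs. Their alphabet grows with $K$, and the paper notes that its bounds leave the dependence on $K$ open for binary inputs. Its main witness is also computed exactly by fewer than $4K$ states, which raises the question of how much a little extra memory helps in general. We address all three. Logarithms are base two.

**Rarity takes time.** The known hard tasks create a memory conflict of probability about $\varepsilon$ every few steps, with only one conflict pending at any cut. A biased bit supplies such an event at once. With fair bits, a nonempty event this rare depends on at least $\log(1/\varepsilon)$ observations. Replacing each rare symbol by a run of ones therefore spreads the conflicts out. The question is whether every construction must slow down in this way.

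**Four labels can share the wait.** Divide a block into $n$ short slots. Each slot starts with a fair flag bit and then poses a small problem that needs too much memory. That problem matters only if its flag is the *only* raised flag in the block. These $n$ disjoint events each have probability $2^{-n}$, yet together they use only $n$ flags.

A summary can ignore the unfinished slot and record one of three cases: no flag so far, one flag with a positive answer, or failure. A fourth label records success in an earlier block. Each cut then costs at most $2^{-n}$, while a machine pays for every slot.

Our main upper bounds show that two or three labels cannot sustain this rate over long streams. At $\varepsilon=1/N$, with $K$ fixed and $N\to\infty$, the worst error of the best $K$-state machine is as follows.

| Observations | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|
| Arbitrary independent (Anonymous, 2026) | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
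| Fair bits (this paper) | $\Theta(1/\log N)$ | $\Theta(1/\log\log N)$ | $\Theta(1)$ |

**What the proofs add.** Posterior resampling and the packing of delayed queries come from earlier work. We add a way to cross a whole window of cuts for the price of a few. Over a short window of fair bits, an incompatibility between well-separated summaries cannot be arbitrarily rare, so a small cut error excludes it altogether. Three labels admit an exception, and we show that it occurs only $O(\log(1/\varepsilon))$ times in the entire stream. Section 7 compares the earlier results.

## 2 Measuring summaries, windows and machines

A task consists of independent bits $X=(X_1,\dots,X_N)$ and a target $f:\{0,1\}^N\to\{0,1\}$. The bits are fair unless stated otherwise. Write $[K]=\{0,\dots,K-1\}$.

A *$K$-label summary* at cut $t\in\{0,\dots,N\}$ has an encoder $e:\{0,1\}^t\to[K]$ and a *response* $c_s:\{0,1\}^{N-t}\to\{0,1\}$ for each label $s$. Define

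$$E_t(K)=\min_{e,c}\mathbb P\{c_{e(X_{\le t})}(X_{>t})\ne f(X)\},\qquad E_{\rm cut}(K)=\max_tE_t(K).$$

For $K\ge2$, the cuts $0$ and $N$ have zero error. The *mass* of a label is the probability that the encoder selects it.

An $L$-state machine starts in a fixed state, applies time-dependent updates $S_t=u_t(S_{t-1},X_t)$, and outputs a Boolean function of $S_N$. Its least error is $E_{\rm seq}(L)$. Fresh random draws do not help, because they can be fixed without increasing the error. The fair-bit profile is

$$\Gamma^{\rm fair}_{N,K,L}(\varepsilon)=\max_{f:\,E_{\rm cut}(K)\le\varepsilon}E_{\rm seq}(L).$$

As in Anonymous (2026), $\Gamma^{\rm bin}_{N,K}(\varepsilon)$ is the corresponding supremum with $L=K$ when each bit may have its own bias.

We also use an intermediate object. An $L$-state *window protocol* on $[a,b]$ encodes $X_{\le a}$ arbitrarily into $[L]$, updates this state online through time $b$, and predicts $f$ from its state and $X_{>b}$. Let $W_L[a,b]$ be its least error. Then $W_L[t,t]=E_t(L)$ and $W_L[0,N]=E_{\rm seq}(L)$.

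Write $\|g-h\|$ for the probability that two Boolean functions disagree, and $g|_w$ for $g$ with its first inputs fixed to $w$. The triangle inequality gives the *packing principle*: if a family has pairwise distances at least $\Delta$, then any function is at distance less than $\Delta/2$ from at most one member.

## 3 The fair-bit law: the rate depends on the number of labels

**Theorem 1 (Fair-bit calibration profile).** *Let $2\le K\le L$, $0<\varepsilon\le1/4$ and $N\ge24\log(L/\varepsilon)$. Put*

$$\lambda_2=\log N,\qquad \lambda_3=\min\Big\{\log\log N,\ \frac N{\log(1/\varepsilon)}\Big\},\qquad \lambda_K=1\quad(K\ge4).$$

*Then, with constants independent of $N,K,L$ and $\varepsilon$,*

$$\Gamma^{\rm fair}_{N,K,L}(\varepsilon)=\Theta\left(\min\Big\{1,\ \frac{N\varepsilon}{\lambda_K+\log(L/K)}\Big\}\right).\tag{1}$$

In this range, multiplying the number of states by a constant never changes the order of the error. Section 5 shows that the condition on $N$ is necessary up to its constant. When biases are allowed, the shortest relevant horizon can be located within an additive constant.

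**Theorem 2 (Binary calibration profile).** *Let $K\ge2$, $0\le\varepsilon\le1/4$ and $N_*=N-\log K-\log\log K$. If $N_*\le0$, then $\Gamma^{\rm bin}_{N,K}(\varepsilon)=0$. If $N_*\ge13$, then*

$$\frac1{832}\min\{N_*\varepsilon,1\}\le\Gamma^{\rm bin}_{N,K}(\varepsilon)\le3\min\{N_*\varepsilon,1\}.\tag{2}$$

The earlier lower bound had order $\min\{N\varepsilon/\log K,1\}$ (Anonymous, 2026, Proposition 11).

**Corollary 3 (Required cut accuracy on fair bits).** *There is an absolute $\delta_0>0$ with the following property. Fix $K\ge2$ and $0<\delta\le\delta_0$. For all sufficiently large $N$, the supremum of the tolerances $\varepsilon$ satisfying $\Gamma^{\rm fair}_{N,K,K}(\varepsilon)\le\delta$ has order*

$$\frac{\delta\log N}N\quad(K=2),\qquad\frac{\delta\log\log N}N\quad(K=3),\qquad\frac\delta N\quad(K\ge4).$$

Section 4 develops the window method and the hard schedules. Appendix A treats three states, and Appendix B completes the proofs of these three statements.

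## 4 Why the rates differ

### 4.1 From accurate cuts to accurate windows

We first apply the posterior compiler of Anonymous (2026, Proposition 4) only at the ends of windows.

**Lemma 4 (Joining windows).** *For independent bits of any biases, and any partition of $\{0,\dots,N\}$ into consecutive intervals $[a_j,b_j]$, $1\le j\le m$,*

$$E_{\rm seq}(L)\le2\sum_{j=1}^mW_L[a_j,b_j].\tag{3}$$

*Proof.* Choose an optimal protocol for each window. Let $e_j$ be its encoder, and let $F_j(x_{\le b_j})$ be its last state. The machine follows protocol $j$ within window $j$. To enter the next window, it draws a prefix $R_j$ from the source conditioned on $F_j(R_j)=S_{b_j}$, and moves to $e_{j+1}(R_jX_{b_j+1})$. It does not retain $R_j$.

Put $Y^1=X$ and $Y^{j+1}=R_jX_{>b_j}$. By induction, $Y^j$ has the law of $X$ and $S_{b_j}=F_j(Y^j_{\le b_j})$. Indeed, resampling within a fiber of $F_j$ preserves both the prefix law and its independence from the suffix.

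Protocol $j$ gives the same answer on $Y^j$ and $Y^{j+1}$. Hence $f(Y^j)\ne f(Y^{j+1})$ with probability at most $2W_L[a_j,b_j]$. The final output differs from $f(Y^m)$ with probability $W_L[a_m,b_m]$. A union bound finishes the proof. □

For the rest of this subsection, assume $E_{\rm cut}(K)\le\varepsilon$ with $\varepsilon>0$. Singleton windows recover the known bound $2N\varepsilon$. With $u=\lfloor\log(L/K)\rfloor$, a protocol can store a summary and the next $u$ bits, so $W_L[a,b]\le\varepsilon$ whenever $b-a\le u$. For $N\ge u+1$ this gives

$$E_{\rm seq}(L)\le\frac{4N\varepsilon}{u+1}.\tag{4}$$

To obtain long windows without extra states, compare summaries $(e,c)$ and $(e',c')$ at cuts $a\le b$, each with error at most $r$. For $w\in\{0,1\}^{b-a}$, let $\nu(s,w)$ be a label whose response at $b$ is nearest to $c_s|_w$. For a random prefix $P$ of length $a$ and a random $w$,

$$\mathbb E\big\|c_{e(P)}|_w-c'_{\nu(e(P),w)}\big\|\le\mathbb E\big\|c_{e(P)}|_w-c'_{e'(Pw)}\big\|\le2r.\tag{5}$$

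The *rounded target* $\widetilde f(P,w,z)=c'_{\nu(e(P),w)}(z)$ therefore satisfies

$$\|\widetilde f-f\|\le3r.\tag{6}$$

If distinct labels $i,j$ at $a$ have positive masses $\pi(i),\pi(j)$, then (5) and the triangle inequality also give

$$\mathbb E_w\big\|c'_{\nu(i,w)}-c'_{\nu(j,w)}\big\|\ge\|c_i-c_j\|-\frac{2r}{\min\{\pi(i),\pi(j)\}}.\tag{7}$$

**Lemma 5 (Separated summaries have exact updates).** *Suppose the two summaries have errors at most $r$, where $r\ge\varepsilon$. Let $p$ be the least label mass at $a$, and $d$ the least distance between responses of different labels at $b$. If $pd>2^{b-a+3}r$, then $W_K[a,b]\le3r$.*

*Proof.* Fix $t\in[a,b]$. Call the functions $\widetilde f|_y$, for $y\in\{0,1\}^t$, its *residuals*. A residual is determined by a label at $a$ and $t-a$ further bits, so each occurs with probability at least $p2^{-(t-a)}$. Distinct residuals select different responses at $b$ on some continuation. Their distance is thus at least $d2^{-(b-t)}$.

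Suppose there are more than $K$ residuals. By packing, every $K$-label summary of $\widetilde f$ at $t$ has error at least

$$\tfrac12\,pd\,2^{-(b-a)}>4r.$$

By (6), however, an optimal summary of $f$ predicts $\widetilde f$ with error at most $\varepsilon+3r\le4r$.

So each cut in the window has at most $K$ residuals. Use them as states, with restriction by the next bit as the update. This protocol computes $\widetilde f$ exactly. □

Separation can fail when the past barely matters, but then the past can be discarded. Let $\tau$ be the last cut with $E_\tau(1)\le\sqrt N\varepsilon$. It exists because $E_0(1)=0$, and

$$W_K[0,\tau]\le\sqrt N\varepsilon.\tag{8}$$

**Lemma 6 (Two labels at both ends).** *Let $\tau<a\le b$ and $r\ge\max\{\varepsilon,E_a(2),E_b(2)\}$. If $2^{b-a+4}r\le\sqrt N\varepsilon$, then $W_K[a,b]\le3r$.*

*Proof.* Take optimal two-label summaries at $a$ and $b$, with $p,d$ as in Lemma 5. Merging the lighter label at $a$ into the other gives

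$$\sqrt N\varepsilon<E_a(1)\le r+p\|c_0-c_1\|.$$

In particular $p>0$. There are only two responses at $b$, so the left side of (7) is at most $d$. Thus $pd>\sqrt N\varepsilon-3r>2^{b-a+3}r$, and Lemma 5 applies. □

**Proposition 7 (Two and three states).** *Let $N\ge4$ and $0<\varepsilon\le1/4$. For every target on fair bits,*

$$E_{\rm cut}(2)\le\varepsilon\ \Longrightarrow\ E_{\rm seq}(2)=O\Big(\frac{N\varepsilon}{\log N}\Big),\tag{9}$$

$$E_{\rm cut}(3)\le\varepsilon\ \Longrightarrow\ E_{\rm seq}(3)=O\Big(\frac{N\varepsilon}{\log\log N}+\varepsilon\log\frac1\varepsilon\Big).\tag{10}$$

*Proof of (9).* Singleton windows suffice for $N<2^{12}$. Otherwise partition the cuts after $\tau$ into at most $\lceil N/H\rceil$ intervals of at most $H=\lfloor\frac14\log N\rfloor$ cuts. Lemma 6 applies to each with $r=\varepsilon$. By (3) and (8),

$$E_{\rm seq}(2)\le2\sqrt N\varepsilon+6\varepsilon\lceil N/H\rceil.\qquad\square$$

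Three labels allow a new configuration: one rare label whose response is far from two frequent, nearly equal responses. All three labels can be essential while the product $pd$ is small. Appendix A shows that this is harmless unless the rare label feeds the close pair. Each such step increases the largest response distance by a constant factor, which limits the number of these steps and proves (10).

### 4.2 Why no machine can do better

A *body* is a sequence of slots and control bits. Slot $j$ consists of its own control bits followed by fair words $B_j,C_j\in\{0,1\}^k$. A *schedule* uses the control bits of the body to decide which slots are *active*. A slot *fires* if it is active and $\langle B_j,C_j\rangle=1$ over $\mathbb F_2$. The value $g$ of the body is one if some slot fires.

At any cut, at most one slot is *open*, meaning partly read. Our summaries will err only when that slot is active. Put

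$$\omega_2(n)=n,\qquad\omega_3(n)=1+\lceil\log n\rceil,\qquad\omega_4(n)=1.$$

**Proposition 8 (Three schedules).** *For $n\ge2$, $k\ge1$ and $\kappa\in\{2,3,4\}$, there is a body of at most $2^n(\omega_\kappa(n)+2k)$ fair bits such that:*

1. *$g$ has a $\kappa$-label summary with error at most $2^{-n}$ at every cut;*
2. *exactly one slot is active with probability at least $1/11$.*

*There is also a body of $n(1+2k)$ fair bits with three-label cut error at most $2^{-n}$, in which exactly one slot is active with probability $n2^{-n}$.*

*Proof.* In each schedule, every slot is active with probability $2^{-n}$.

*Two labels.* Use $2^{n-1}$ slots with $n$ control bits each. A slot is active if these bits are all one. The summary records whether a completed slot has fired, and the decoder evaluates all slots not yet begun. Exactly one slot is active with probability $\frac12(1-2^{-n})^{2^{n-1}-1}\ge\frac14$.

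*Three labels.* Put $h=\lceil\log n\rceil\le n-1$. Use $2^{n-h-1}$ blocks. Each starts with $n-h$ shared control bits and continues with $2^h$ slots, each having $h$ control bits of its own. A slot is active if its own and its shared control bits are all one. Since $n-h\le2^h$, the total length is at most $2^{n-1}(1+h+2k)$.

One label records that a completed slot has fired. Otherwise, the other two record whether the shared bits read so far in the current block are all one. The decoder can again evaluate every slot not yet begun.

Condition on a given slot being active. The other slots of its block are inactive with probability $(1-2^{-h})^{2^h-1}\ge1/e$. Independently, with probability at least $1/2$, no other block has all its shared bits equal to one. Summing over the $2^{n-1}$ slots gives probability at least $1/(4e)>1/11$.

*Four labels.* Use $m=\lceil2^{n-1}/n\rceil$ blocks of $n$ slots, so there are at most $2^n$ slots. Each slot has one control bit, its flag. It is active if its flag is the only one raised in its block. With $\alpha=n2^{-n}$, exactly one slot is active with probability $m\alpha(1-\alpha)^{m-1}\ge1/4$.

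The summary sends the first applicable label:

- *fired*, if a completed block contains a firing slot;
- *empty*, if no flag has been raised in the current block;
- *candidate*, if exactly one flag has been raised in the current block, and its slot is complete with inner product one;
- *dead*, otherwise.

In the first three cases, the label and suffix determine $g$. In the last case, the decoder assumes that the current block does not fire. This can be wrong only if the open slot is active.

A single block of this schedule needs no *fired* label at its interior cuts, and at its end the summary can send $g$. This proves the last assertion. □

Taking $k$ of order $\log L$ makes each active slot hard, but would lose that factor in the horizon. Appendix B avoids the loss with a word that is read once at the start and queried at the end. It occupies all but $O(1+\log(L/K))$ bits of memory, so each slot only has to overflow the remainder.

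## 5 Two limits of the improvement

**Short horizons.** If $N<\frac12\log(L/\varepsilon)$, then $2^N<L$ or $\varepsilon<2^{-N}$. In the first case a machine stores the input. In the second, every admissible cut error is zero, and Lemma 4 gives an exact machine. The profile thus vanishes below a constant multiple of the threshold in Theorem 1.

At $N=\lceil24\log(3/\varepsilon)\rceil$, Theorem 1 gives $\Gamma^{\rm fair}_{N,3,3}(\varepsilon)=\Theta(N\varepsilon)$. The three-state gain therefore needs $N$ to be much larger than $\log(1/\varepsilon)$. The two-state bound (9) has no such restriction.

**Biased bits.** Suppose both values of every bit have probability at least $\beta\in(0,1/2]$. Lemmas 5 and 6 hold with $2^{b-a}$ replaced by $\beta^{-(b-a)}$, since fairness was used only to bound the probability of a word from below. For $N\ge2^{16}$, windows with $b-a\le\log N/(4\log(1/\beta))$ then give

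$$E_{\rm seq}(2)=O\Big(\frac{N\log(1/\beta)}{\log N}\Big)E_{\rm cut}(2).$$

Hence a loss of order $N$ with two states requires $\beta\le N^{-\Omega(1)}$. The vanishing probabilities in the earlier two-state example are necessary.

## 6 The previous-action interpretation

Anonymous (2026, Section 6) identifies $L$ freely writable, exactly echoed action codes with an $L$-state machine, provided intermediate actions affect neither observations nor reward. With a terminal reward for a correct answer, the optimal return gap is $E_{\rm seq}(L)$.

Theorem 1 therefore also measures the value of enlarging the action alphabet. Within its range, for $K\ge4$, guaranteeing a return gap $\delta\le\delta_0$ requires $1+\log(L/K)=\Omega(N\varepsilon/\delta)$. Compensating for a cut error that is too large by a factor $x\gg1$ takes $2^{\Omega(x)}$ times as many codes.

## 7 Related work

**Calibration and communication.** The closest work is Anonymous (2026), which introduced the profile and proved its order for unrestricted finite alphabets. Lemma 4 adapts its compiler, and our slots use its inner-product queries and packing argument. Resampling a prefix compatible with a message goes back to Woodruff & Yang (2019) and Du et al. (2023). Those conversions pay once at each player boundary. We know of no earlier same-width bound that improves the order $N\varepsilon$ on fair bits.

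**Small-width programs.** Our machines are ordered read-once branching programs. The use of residuals as states is classical; see Brody et al. (2011, Fact 7). Testing such programs is known to be much easier at width two than at width four (Ron & Tsur, 2009; Goldreich, 2010). Those results concern query complexity.

Meka et al. (2019) study width-three programs by splitting them at layers of width two and counting colliding layers. Our thin cuts and growth steps in Appendix A play analogous roles. Here the target is arbitrary, and the program has to be built from incompatible approximate summaries. The two-label schedule is a variant of the tribes function (Ben-Or & Linial, 1985), and Appendix B uses the greedy code of Gilbert (1952).

**Describing and maintaining a state.** Feng & Meng (2026) separate the memory needed to describe a statistic from the memory needed to keep it current. Their results concern hidden Markov sources and moving-window counts, rather than a worst-case comparison over Boolean targets.

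## 8 Discussion

The order $N\varepsilon$ arises when a task can produce rare conflicts at a constant rate. Biased observations provide them directly. On fair bits the summaries must keep track of the rarity themselves, and four labels are the smallest budget that sustains the full rate over long streams.

Our bounds determine orders of growth, and we have not optimized their constants. They leave open the transition ranges $\frac12\log(L/\varepsilon)\le N<24\log(L/\varepsilon)$ for fair bits and $0<N_*<13$ for biased bits.

## Reproducibility statement

All proofs appear in the text and appendices. None relies on computation.

## AI use disclosure

This paper was written by an AI system. Its proofs have not been formally verified.

## A The three-state upper bound

We prove (10). Assume $E_{\rm cut}(3)\le\varepsilon$, and put

$$A=\sqrt{\log N},\qquad\ell=\lfloor\tfrac18\log A\rfloor,\qquad H=\lfloor\tfrac14\log N\rfloor.$$

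If $\log\log N<64$, the bound $2N\varepsilon$ suffices. We therefore assume $A\ge2^{32}$.

Fix an optimal three-label summary at each cut $t$, with encoder $e_t$, masses $\pi_t(s)$ and responses $c_{t,s}$. Define

$$\sigma_t(s)=\min_{s'\ne s}\|c_{t,s}-c_{t,s'}\|,\qquad p_t=\min_s\pi_t(s),$$

$$d_t=\min_s\sigma_t(s),\qquad D_t=\max_{s,s'}\|c_{t,s}-c_{t,s'}\|.$$

Call $t$ *thick* if $\pi_t(s)\sigma_t(s)>A\varepsilon$ for all three labels, and *thin* otherwise. At a thin cut, merging an offending label into its nearest neighbor gives

$$E_t(2)\le(A+1)\varepsilon.\tag{11}$$

Lemma 6 will handle the thin cuts. The next three subsections handle the thick ones.

### A.1 Masses and distances persist

**Lemma 9 (Comparing thick cuts).** *Let $a\le b$ be thick, and let $\nu$ be the nearest-response map between them.*

*(i) For $i\ne j$,*

$$\mathbb E_w\|c_{b,\nu(i,w)}-c_{b,\nu(j,w)}\|\ge(1-2/A)\|c_{a,i}-c_{a,j}\|.$$

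*In particular, $D_b\ge(1-2/A)D_a$.*

*(ii) The probability $m(i)=\mathbb P\{\nu(e_a(P),w)=i\}$ lies in $[\pi_b(i)/2,\ 2\pi_b(i)]$.*

*(iii) If $b=a+1$, then $\big\|c_{a,s}|_x-c_{b,\nu(s,x)}\big\|\le4\sigma_a(s)/A$ for every label $s$ and bit $x$.*

*Proof.* Thickness gives $\min\{\pi_a(i),\pi_a(j)\}\|c_{a,i}-c_{a,j}\|>A\varepsilon$. Substituting this into (7) with $r=\varepsilon$ proves (i).

For (ii), suppose exactly one of $\nu(e_a(P),w)$ and $e_b(Pw)$ equals $i$. Their responses are then at distance at least $\sigma_b(i)$. By (5), the mean distance between these two responses is at most $4\varepsilon$. The event therefore has probability at most $4\varepsilon/\sigma_b(i)<4\pi_b(i)/A$, and this bounds $|m(i)-\pi_b(i)|$.

For (iii), the pair $(s,x)$ has probability $\pi_a(s)/2$. By (5), its distance is at most $4\varepsilon/\pi_a(s)<4\sigma_a(s)/A$. □

Call $t\to t+1$ a *growth step* if both cuts are thick and $D_{t+1}>\frac32D_t$. Part (i) compares any two thick cuts directly, whatever lies between them. So if successive growth steps start at $t<t'$, then

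$$D_{t'}\ge(1-2/A)D_{t+1}\ge\tfrac43D_t.$$

Every thick cut has $\varepsilon<D_t\le1$. The number $J$ of growth steps in the whole stream thus satisfies

$$J\le1+\log_{4/3}(1/\varepsilon).\tag{12}$$

### A.2 A rare label beside a close pair

Call a thick cut *split* if $p_td_t\le\sqrt A\,\varepsilon$, and *balanced* otherwise.

At a split cut, let $z_t$ be a label of mass $p_t$. Thickness gives $\sigma_t(z_t)>A\varepsilon/p_t\ge\sqrt A\,d_t$. The other two labels therefore form the closest pair, and we call them the *twins*. Each twin has separation $d_t$, and hence mass greater than $A\varepsilon/d_t\ge\sqrt A\,p_t$. Thus $z_t$ is unique, the distance $D_t$ is attained between $z_t$ and a twin, and

$$p_t<A^{-1/2},\qquad d_t<A^{-1/2}D_t,\qquad\sigma_t(z_t)\ge D_t-d_t\ge D_t/2.\tag{13}$$

**Lemma 10 (Split windows).** *Suppose $b-a\le\ell$, every cut in $[a,b]$ is split, and the window contains no growth step. Then $W_3[a,b]\le3\varepsilon$.*

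*Proof.* For $a\le t<b$, let $\phi_t(s,x)$ be the nearest-response map from $t$ to $t+1$.

*Twins go to twins.* Fix $x$. Restricting one fair bit at most doubles a distance. By Lemma 9(iii), the responses of the twins' images are at distance at most $2d_t+8d_t/A\le3d_t$. By (13) and Lemma 9(i),

$$\sigma_{t+1}(z_{t+1})\ge D_{t+1}/2\ge D_t/4>3d_t.\tag{14}$$

So if one twin goes to $z_{t+1}$, both do. This would give $m(z_{t+1})\ge(1-p_t)/2\ge1/4$. Lemma 9(ii) bounds that probability by $2A^{-1/2}$, a contradiction. Both twins therefore go to twins on both inputs. Lemma 9(i) now yields $d_{t+1}\ge d_t/2$.

*The rare label stays rare.* Suppose $\phi_t(z_t,x)$ is a twin for some $x$. Apply Lemma 9(i) to $z_t$ and the twin at distance $D_t$ from it. On input $x$ their images are within $d_{t+1}$, and on the other input they are within $D_{t+1}$. Since this is not a growth step,

$$(1-2/A)D_t\le\frac{d_{t+1}+D_{t+1}}2\le\frac34(1+A^{-1/2})D_t.$$

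This is false for our $A$. Hence $\phi_t(z_t,x)=z_{t+1}$ for both inputs. Together with (14) and the bound on $d_{t+1}$, this proves

$$\sigma_{t+1}(\phi_t(s,x))\ge\sigma_t(s)/4\qquad\text{for all }s,x.\tag{15}$$

*The one-step maps compute the rounded target.* Start at any label $S_a=s$, and follow the maps $\phi_t$ along any word $w$ of length $b-a$. Restricting $j$ bits increases a distance by a factor of at most $2^j$. The triangle inequality, Lemma 9(iii) and (15) give

$$\begin{aligned}
\big\|c_{a,s}|_w-c_{b,S_b}\big\|
&\le\sum_{t=a}^{b-1}2^{b-t-1}\,\frac{4\sigma_t(S_t)}A\\
&\le\frac{2\sigma_b(S_b)}A\sum_{t=a}^{b-1}8^{b-t}
\le\frac{3\cdot8^\ell}A\,\sigma_b(S_b)<\frac{\sigma_b(S_b)}2.
\end{aligned}$$

The last step uses $8^\ell\le A^{3/8}$. Thus $c_{b,S_b}$ is the unique response nearest to $c_{a,s}|_w$. The protocol with encoder $e_a$, updates $\phi_t$ and responses $c_{b,\cdot}$ computes $\widetilde f$. Its error is at most $3\varepsilon$ by (6). □

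### A.3 Covering a thick interval

**Lemma 11 (Seven windows suffice).** *An interval of at most $\ell$ cuts, all thick and with no growth step, can be partitioned into at most seven windows, each with $W_3\le3\varepsilon$.*

*Proof.* Let $a_0$ be the first cut. We color each cut $t$ of the interval by a label at $a_0$. Choose a lightest label $i$ at $t$, and consider the nearest-response map $\nu$ from $a_0$ to $t$. By Lemma 9(ii), some pair $(s,w)$ has $\nu(s,w)=i$. Let $\chi(t)$ be a heaviest label $s$ occurring in such a pair. Then

$$2^{-\ell}\pi_{a_0}(\chi(t))\le m(i)\le3\pi_{a_0}(\chi(t)).$$

By Lemma 9(ii),

$$2^{-\ell-1}\pi_{a_0}(\chi(t))\le p_t\le6\pi_{a_0}(\chi(t)).$$

If $a\le b$ are balanced cuts of the same color, it follows that

$$p_ad_b\ge\frac{2^{-\ell}}{12}\,p_bd_b>\frac{2^{-\ell}\sqrt A}{12}\,\varepsilon\ge2^{\ell+3}\varepsilon.$$

Here we used $4^\ell\le A^{1/4}$ and $A^{1/4}\ge96$. Lemma 5 gives $W_3[a,b]\le3\varepsilon$, regardless of the types of the intermediate cuts.

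Now scan the interval from the left. If the first uncovered cut is balanced, extend its window to the last balanced cut of the same color. If it is split, take the maximal run of split cuts starting there and apply Lemma 10. Each of the three colors starts at most one window of the first kind. No two windows of the second kind are adjacent, so there are at most four of them. □

### A.4 Joining the windows

*Proof of (10).* Use $[0,\tau]$ as the first window. Divide the remaining cuts into at most $\lceil N/H\rceil$ intervals of at most $H$ cuts.

In each interval containing a thin cut, make one window from its first thin cut to its last. Since $2^{H+3}(A+1)\le\sqrt N$, equation (11) and Lemma 6 bound the error of this window by $3(A+1)\varepsilon$.

At most $2\lceil N/H\rceil$ intervals remain, and they contain only thick cuts. Break them at growth steps, and then into pieces of at most $\ell$ cuts. This gives at most $N/\ell+2\lceil N/H\rceil+J$ pieces. Lemmas 4 and 11, with (8), yield

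$$E_{\rm seq}(3)\le2\varepsilon\left[\sqrt N+3(A+1)\Big\lceil\frac NH\Big\rceil+21\Big(\frac N\ell+2\Big\lceil\frac NH\Big\rceil+J\Big)\right].$$

Finally, $A/H=O(1/\sqrt{\log N})$, $\ell=\Theta(\log\log N)$, and (12) bounds $J$. □

## B Lower bounds for all memory budgets

### B.1 Filling the memory once

For $2\le K\le L$, put

$$v=\max\{0,\lfloor\log K\rfloor-4\},\qquad k=\lceil\log(2L)\rceil-v.$$

Let $q=\lceil\log v\rceil+3$ if $v\ge1$, and $q=0$ otherwise. These choices satisfy

$$2^{v+k}\ge2L,\qquad 1\le k<\min\{\log L+2,\ \log(L/K)+7\},\qquad v+q\le\log K+\log\log K.\tag{16}$$

Choose functions $\psi_V:\{0,1\}^q\to\{0,1\}$, indexed by $V\in\{0,1\}^v$, with pairwise distances at least $1/4$. For $v=0$, use the zero function. For $v\ge1$, choose them greedily. Hoeffding's inequality states that $\mathbb P\{\mathrm{Bin}(M,\frac12)\le M/4\}\le e^{-M/8}$. Each choice therefore excludes at most a fraction $e^{-2^q/8}\le e^{-v}$ of all functions, so $2^v$ choices are possible.

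The stream contains, in order:

1. a word $V\in\{0,1\}^v$;
2. a body with value $g$, whose words $B_j,C_j$ have length $k$;
3. a query $Q\in\{0,1\}^q$;
4. a guard $G\in\{0,1\}^\gamma$;
5. any number of padding bits.

All bits are independent, and all are fair except possibly the body's control bits. The target is

$$f=\big(g\oplus\psi_V(Q)\big)\wedge\mathbf 1\{G=1^\gamma\}.$$

**Lemma 12 (From a schedule to a hard task).** *Suppose $g$ has $\min\{K,4\}$-label error at most $\rho$ at every cut of the body, and exactly one slot is active with probability $\theta$. Then $f$ satisfies*

$$E_{\rm cut}(K)\le2^{-\gamma}\rho,\qquad E_{\rm seq}(L)\ge2^{-\gamma}\theta/16.$$

*Proof.* Inside $V$, send the entire prefix. Inside the body, send $V$ and the summary of $g$. This uses at most $2^v\min\{K,4\}\le K$ labels. It errs only if the summary of $g$ errs and the independent guard is all ones.

Cuts inside $Q$ occur only when $v\ge1$. After $j\le3$ query bits, send $(V,g,Q_{\le j})$, using at most $2^{v+4}\le K$ labels. After $j\ge4$ query bits, send the truth table of $g\oplus\psi_V(Q)$ as a function of the unread query bits. This table has $2^{q-j}\le v$ entries. After $Q$, one bit suffices. All these summaries are exact, which proves the cut bound.

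For the execution bound, take any deterministic $L$-state machine. Condition on an all-one guard and on any values of the control bits that make exactly one slot $j$ active. Also fix the padding and the words of all other slots. The remaining variables $V,B_j,C_j,Q$ are independent and uniform, and

$$f=\langle B_j,C_j\rangle\oplus\psi_V(Q).$$

The $2^{v+k}\ge2L$ values of $(V,B_j)$ define functions of $(C_j,Q)$ at pairwise distance at least $1/4$. Indeed, different words $B_j$ give distance $1/2$, while equal words $B_j$ leave the distance between two functions $\psi_V$.

The machine's state just after $B_j$ selects one of at most $L$ functions of $(C_j,Q)$. By packing, at least half the values of $(V,B_j)$ incur error at least $1/8$. The conditional error is therefore at least $1/16$. The conditioning events are disjoint and have total probability $2^{-\gamma}\theta$. □

### B.2 The fair-bit profile

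*Proof of Theorem 1.* We have $\lambda_K\ge1$ and $E_{\rm seq}(L)\le E_{\rm seq}(K)$. Proposition 7, or singleton windows when $K\ge4$, bounds the error by $O(N\varepsilon/\lambda_K)$. Taking the best of this bound, (4) and the trivial bound $1$ proves the upper half of (1).

For the lower half, put $\omega=\omega_{\min\{K,4\}}$ and $n_0=\lceil\log(1/\varepsilon)\rceil\ge2$. Let $n$ be the largest integer in $[2,n_0]$ such that

$$2^n(\omega(n)+2k)\le N/2.$$

The value $n=2$ qualifies, because

$$4(2+2k)\le8\log L+24\le12\log(L/\varepsilon)\le N/2.$$

Use the body of Proposition 8 with $\kappa=\min\{K,4\}$, and set $\gamma=n_0-n$. By (16), $v+q+\gamma\le2\log L+\log(1/\varepsilon)\le N/2$, so the task fits in $N$ bits. Lemma 12 gives

$$E_{\rm cut}(K)\le2^{-n_0}\le\varepsilon,\qquad E_{\rm seq}(L)\ge2^{-\gamma}/176.$$

If $n=n_0$, this is a positive absolute constant. Otherwise, maximality of $n$ gives

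$$2^{-\gamma}\ge2^{n-1}\varepsilon>\frac{N\varepsilon}{8(\omega(n+1)+2k)}.$$

Since $n+1\le\log N$, the value $\omega(n+1)$ is $O(\log N)$ for $K=2$, $O(\log\log N)$ for $K=3$, and $1$ for $K\ge4$. Also $k<\log(L/K)+7$. This proves the lower bound except when $K=3$ and $\lambda_3=N/\log(1/\varepsilon)$.

In that case use the single block of Proposition 8, with

$$n=\min\Big\{n_0,\Big\lfloor\frac N{2+4k}\Big\rfloor\Big\}\ge2,\qquad\gamma=n_0-n.$$

The task again fits in $N$ bits and has cut error at most $\varepsilon$. Lemma 12 gives

$$E_{\rm seq}(L)\ge\frac{n2^{-n_0}}{16}\ge\frac{n\varepsilon}{32}=\Omega\Big(\frac{N\varepsilon}{N/\log(1/\varepsilon)+k}\Big),$$

which is the required bound. □

### B.3 Bits of arbitrary bias

*Proof of Theorem 2.* A cut has zero error if $2^t\le K$, since the encoder can send its prefix. It also has zero error if $2^{2^{N-t}}\le K$, since the encoder can send the truth table of its residual. The remaining cuts satisfy $\log K<t<N-\log\log K$. There are none if $N_*\le0$, and at most $N_*+1$ otherwise. Lemma 4 with singleton windows proves the upper bounds, including the case $\varepsilon=0$.

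Now let $\varepsilon>0$, $N_*\ge13$ and $L=K$. By (16), $k\le6$. Use no guard and

$$T=\min\{\lfloor N_*/13\rfloor,\ \lceil1/(2\varepsilon)\rceil\}$$

slots. Each has one Bernoulli$(\varepsilon)$ control bit and is active when that bit is one. The length before padding is at most $v+q+13T\le N$.

Recording whether a completed slot has fired gives a two-label summary of $g$ with error at most $\varepsilon$. Exactly one slot is active with probability $T\varepsilon(1-\varepsilon)^{T-1}\ge T\varepsilon/2$. Since $T\varepsilon\ge\min\{N_*\varepsilon/26,\,1/2\}$, Lemma 12 yields

$$E_{\rm seq}(K)\ge\frac{T\varepsilon}{32}\ge\frac{\min\{N_*\varepsilon,1\}}{832}.\qquad\square$$

### B.4 Accuracy budgets

*Proof of Corollary 3.* Let $c_1,c_2$ be the lower and upper constants in (1), and put $\delta_0=c_1/2$. Let $\lambda$ be $\log N$, $\log\log N$ or $1$, according as $K=2$, $K=3$ or $K\ge4$. Consider

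$$\varepsilon_-=\frac{\delta\lambda}{c_2N},\qquad\varepsilon_+=\frac{2\delta\lambda}{c_1N}.$$

For fixed $K,\delta$ and large $N$, both tolerances satisfy the hypotheses of Theorem 1, and $\lambda_K=\lambda$ at both. The profile is at most $\delta$ at $\varepsilon_-$ and at least $2\delta$ at $\varepsilon_+$. It is nondecreasing in $\varepsilon$, so the required supremum lies between these two values. □
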